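# Conjunctive Queries with Negative Information: Containment over Totally Ordered Semirings and Equivalence over All Commutative Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give algebraic criteria for the decidability of containment and equivalence of safe unions of conjunctive queries with disequations and negated atoms. Negation is specified by the pairs of values that an atom and its negation may take; the two classical pairs must be allowed.

For containment we treat commutative semirings whose natural order is total, is determined by homomorphisms into such semirings, or admits multiplicative cancellation. Here there is a dichotomy. If the sums $1, 1+1, \dots$ never stabilize, containment is undecidable, already for two conjunctive queries with disequations. If they stabilize, there are counterexamples with linearly many elements, and containment is decidable exactly when the corresponding polynomial inequalities are.

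For equivalence we treat every commutative semiring. Inequivalent queries differ on a database with no more elements than their largest disjunct has variables. Hence equivalence is decidable exactly when the corresponding polynomial identities are. Finally, for any fixed arity bound of at least two, both problems are $\Pi^p_2$-complete over every finite naturally ordered commutative semiring.

## 1 Introduction

**Motivation.** Containment and equivalence of conjunctive queries (CQs) depend on the semiring that annotates the database. Both are NP-complete for sets [6]. For bags, equivalence is decidable [8], while containment is undecidable with unions [12], with disequations [13], and, as was recently shown, with neither [19, 20]. Green [9] settled the main provenance semirings. Kostylev, Reutter and Salamon [14] organized the results for queries without negative information by algebraic properties of the semiring.

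**Negative Information.** Badia, Noguera, Petreni, Portone and Tannen [2] added disequations and negated atoms. They proved decidability over distributive lattices and over the provenance semirings, with a separate characterization for each. They close by asking for a general algebraic analysis, and for the effect of other treatments of negation.

**Semiring Semantics.** On a fixed domain, the value of a query is a polynomial in the annotations. Containment and equivalence therefore assert infinite families of polynomial inequalities and identities, indexed by the domain size. The general question is when finitely many members of the family imply the rest.

For equivalence, Cohen, Nutt and Sagiv [8] showed that they do when addition is idempotent or forms a group. These two cases leave out, for instance, counting that saturates at a threshold. For containment without negative information, [14] treats idempotent addition. Undecidability over $\mathbb N$ does not transfer by itself to a semiring containing $\mathbb N$, since that semiring has more instances and its own order.

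**Contributions.** The *offset* of a naturally ordered semiring is the least $k\ge1$ with $k\cdot1=(k+1)\cdot1$, or $\infty$ if there is none [14]. The other terms below are defined in Section 2.

1. Over chain-representable and over order-cancellative semirings, containment is decidable if and only if the offset is finite and polynomial inequalities are decidable (Theorem 4). A single reduction proves undecidability for all such semirings of infinite offset. These include $\mathbb R_{\ge0}$, $\mathbb N\cup\{\infty\}$, the non-negative part of every totally ordered commutative ring, and the subtraction-free rational functions.
2. Over every commutative semiring, equivalence is decided on small databases, and it is decidable if and only if polynomial identities are (Theorem 11). The reduction to small databases in [8] extends to all commutative monoids (Corollary 12).
3. Containment of CQs with disequations is $\Pi^p_2$-hard over every naturally ordered semiring. With a fixed arity bound of at least two, both problems are $\Pi^p_2$-complete over every finite one (Theorem 13).

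| Semirings | Containment | Equivalence |
|---|---|---|
| All commutative | no general criterion claimed | decidable iff identities are |
| Chain-representable or order-cancellative, finite offset | decidable iff inequalities are | decidable iff identities are |
| Chain-representable or order-cancellative, infinite offset | undecidable | decidable iff identities are |
| Finite and naturally ordered, fixed arity bound $\ge2$ | $\Pi^p_2$-complete | $\Pi^p_2$-complete |

*Table 1. Results for unions of CQs with disequations and negated atoms.*

Some restriction in item 1 is necessary: $\mathbb N[X]$ has infinite offset and decidable containment [2].

Several ideas in the undecidability proof are borrowed. Recovering integers from real densities by a penalty term goes back to Hatami and Norin [11], and versions with power sums appear in [3, 1]. Gadgets for constant factors and for unions under bag semantics appear in [15, 16]. The additional step here makes the inequalities hold in every totally ordered semiring, where one cannot cancel, divide or take limits. A different recent direction is Cohen's work on small counterexamples for mixed set and bag semantics [7].

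## 2 Preliminaries

### 2.1 Semirings

All semirings are commutative and have $0\ne1$. Write $a\le b$ if $a+c=b$ for some $c$. A semiring is *naturally ordered* if $\le$ is antisymmetric. In that case:

- $0$ is the least element, and $m\cdot1\ne0$ for every integer $m\ge1$;
- sums, products and homomorphisms are monotone;
- coefficientwise inequalities between polynomials over $\mathbb N$ hold in the semiring;
- if the offset is $k<\infty$, then $m\cdot1=k\cdot1$ for all $m\ge k$;
- if the offset is infinite, then $m\cdot1\le m'\cdot1$ only when $m\le m'$.

**Definition 1.** A naturally ordered semiring $\mathbb S$ is:

- a *chain* if $\le$ is total;
- *chain-representable* if there are homomorphisms $h_i$ from $\mathbb S$ into chains such that $a\le b$ iff $h_i(a)\le h_i(b)$ for all $i$;
- *order-cancellative* if $a\ne0$ and $ab\le ac$ imply $b\le c$.

The tropical, Viterbi, Łukasiewicz and fuzzy semirings are chains. So are $\mathbb N$, $\mathbb R_{\ge0}$ and the saturating counters $\{0,\dots,k\}$. Products of chains and bounded distributive lattices are chain-representable. Naturally ordered semifields are order-cancellative.

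### 2.2 Queries and their semiring semantics

We use the notation of [2]. A CQ$^{\ne}$N is an existentially quantified conjunction of relational atoms, negated relational atoms, equations and disequations, with repetitions allowed. It must be *safe*: each variable occurs in a positive relational atom. A UCQ$^{\ne}$N is a finite union of these with a common head. We drop the letter N when there are no negated atoms.

**Definition 2.** Fix $\Theta\subseteq S\times S$ containing $(1,0)$ and $(0,1)$. A *$\Theta$-interpretation* $\pi$ on a finite set $A$ gives each ground atom over $A$ and its negation a pair of values in $\Theta$.

The model-defining, dually model-defining and provenance-tracking interpretations of [2] have this form. So does negation of atoms by monus. Ordinary instances correspond to $\Theta=S\times S$ and queries without negated atoms. As explained in [2], safety makes it immaterial whether $A$ is exactly the active domain.

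A *match* of $P$ at a tuple $\vec t$ consists of a disjunct and an assignment of its variables into $A$. The assignment must send the head to $\vec t$ and satisfy the equations and disequations. The *weight* of the match is the product of the values of its relational literals. Its *range* is the set of elements it uses. The value $\pi[P](\vec t)$ is the sum of all weights.

For $T\subseteq A$, the restriction $\pi|_T$ is again a $\Theta$-interpretation, and

$$\pi|_T[P](\vec t)=\text{the sum of the weights of the matches with range contained in }T. \tag{1}$$

We read the left side as $0$ when $\vec t$ is not over $T$.

### 2.3 Containment and equivalence

Write $P\equiv^\Theta_{\mathbb S}Q$ if the two values are equal for all $\pi$ and $\vec t$. For naturally ordered $\mathbb S$, define $P\sqsubseteq^\Theta_{\mathbb S}Q$ likewise with $\le$. Throughout, $v$ is the largest number of variables, free or bound, in a disjunct of $P$ or $Q$.

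The problem $\mathrm{Id}(\mathbb S,\Theta)$ takes $p,q\in\mathbb N[x_1,\bar x_1,\dots,x_n,\bar x_n]$ and asks whether $p=q$ whenever every pair $(x_i,\bar x_i)$ lies in $\Theta$. The problem $\mathrm{Ineq}(\mathbb S,\Theta)$ asks the same for $p\le q$. For $\Theta=S\times S$ these are the usual identities and inequalities of $\mathbb S$.

**Lemma 3.**

1. *Given $n$, equivalence on interpretations with at most $n$ elements is decidable with an oracle for $\mathrm{Id}(\mathbb S,\Theta)$.*
2. *$\mathrm{Id}(\mathbb S,\Theta)$ reduces to equivalence of UCQ$^{\ne}$Ns.*

*Both statements also hold for containment and $\mathrm{Ineq}(\mathbb S,\Theta)$.*

*Proof.* (1) For each domain $\{1,\dots,m\}$ with $m\le n$, give every ground atom and its negation their own pair of indeterminates. The values of the queries at each tuple are then computable polynomials. The admissible substitutions into them are exactly the $\Theta$-interpretations.

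(2) Turn each monomial into a disjunct with head $u$. It contains $G(u)$, one copy of $R_i(u)$ for each factor $x_i$, and one copy of $\neg R_i(u)$ for each factor $\bar x_i$. Repeat disjuncts according to the coefficients. At an element $a$, the two queries evaluate to $\pi(G(a))\cdot p$ and $\pi(G(a))\cdot q$, and $\pi(G(a))=1$ is allowed. ∎

## 3 Containment of CQ$^{\ne}$s and UCQ$^{\ne}$Ns

The results of this section combine as follows.

**Theorem 4.** *Let $\mathbb S$ be chain-representable or order-cancellative, and let $\Theta$ be as in Definition 2.*

1. *If $\mathbb S$ has finite offset $k$, every failure of containment between UCQ$^{\ne}$Ns occurs on at most $kv$ elements. Containment is decidable iff $\mathrm{Ineq}(\mathbb S,\Theta)$ is (Lemma 5 and Theorem 6).*
2. *If $\mathbb S$ has infinite offset, containment is undecidable, already for CQ$^{\ne}$s with relations of arity at most three (Theorem 7).*

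### 3.1 Finite offset

Call a naturally ordered semiring *$b$-bounded* if a finite sum is at most $c$ whenever each of its subsums of at most $b$ terms is at most $c$.

**Lemma 5.**

1. *Idempotent semirings are $1$-bounded.*
2. *Chain-representable semirings of offset $k$ are $k$-bounded.*
3. *Order-cancellative semirings of finite offset are idempotent.*
4. *A finite naturally ordered semiring $\mathbb S$ is $|S|$-bounded.*

*Proof.* (1) Idempotent sums are least upper bounds.

(2) First consider a chain in which $k\cdot1=(k+1)\cdot1$, with terms $a_1\ge\dots\ge a_{k+r}$. Since $a_i\ge a_k$ for $i\le k$, we have $a_1+\dots+a_k=ka_k+d$ for some $d$. The full sum is at most $(k+r)a_k+d=ka_k+d$. It therefore equals the sum of the $k$ largest terms. In the general case, apply this after each $h_i$.

(3) Cancel $k\cdot1$ in $(k\cdot1)(1+1)=k\cdot1$ to get $1+1\le1$.

(4) Start from $0$ and keep adding an unused term that strictly increases the partial sum. This stops after fewer than $|S|$ steps. The result absorbs each unused term, so it is the full sum. ∎

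**Theorem 6.** *For UCQ$^{\ne}$Ns $P,Q$ and a $b$-bounded semiring $\mathbb S$, the following are equivalent:*

1. *$P\sqsubseteq^\Theta_{\mathbb S}Q$.*
2. *Containment holds on all $\Theta$-interpretations with at most $bv$ elements.*

*Moreover, containment is decidable iff $\mathrm{Ineq}(\mathbb S,\Theta)$ is.*

*Proof.* Only (2)⇒(1) needs an argument. Suppose $\pi[P](\vec t)\not\le\pi[Q](\vec t)$. Then some nonempty set of at most $b$ matches of $P$ has total weight $w\not\le\pi[Q](\vec t)$. Let $T$ be the union of their ranges. By (1),

$$w\le\pi|_T[P](\vec t)\qquad\text{and}\qquad \pi|_T[Q](\vec t)\le\pi[Q](\vec t).$$

Hence containment fails on $T$. The last assertion follows from Lemma 3. ∎

### 3.2 Infinite offset

Here all queries are free of negated atoms.

**Theorem 7.** *From an integer polynomial $h$ one can compute CQ$^{\ne}$s $P,Q$, with relations of arity at most three, that have the following properties.*

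1. *If $h$ has no zero in positive integers, then $P$ is contained in $Q$ on all instances over every chain-representable or order-cancellative semiring.*
2. *If $h$ has such a zero, then on some instance with annotations in $\{0,1\}$, the value of $P$ in $\mathbb N$ exceeds that of $Q$ at some tuple.*

The instance in item 2 extends to a $\Theta$-interpretation for every $\Theta$. It refutes containment over every semiring of infinite offset. Solvability in positive integers is undecidable [17], so Theorem 4(2) follows.

The proof has three parts. We transfer strict real inequalities to semirings, encode $h$ by such an inequality, and express that inequality with two CQ$^{\ne}$s.

Consider $s$ blocks $x^1,\dots,x^s$ of $n\ge1$ variables each. A *form* is a polynomial that is homogeneous of the same degree $D\ge1$ in each block. It is *strictly positive* if it is positive whenever every block is a nonzero vector in $\mathbb R_{\ge0}^n$.

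**Lemma 8.** *Let $g,g'$ be forms over $\mathbb N$ of the same degree, with $f=g'-g$ strictly positive. Then $g\le g'$ holds in every chain-representable or order-cancellative semiring.*

*Proof.* The order-cancellative case follows from Pólya's theorem and is in Appendix A.1. For the other case it suffices to consider a chain $\mathbb S$.

We combine simplicial subdivision, as used in copositivity tests [4], with the subtraction steps of Perron's algorithm. Fix values in $S$ for all variables.

*Frames.* A frame for a block $x\in S^n$ is a representation

$$x=z_1w_1+\dots+z_nw_n,\qquad z_i\in S,\quad w_i\in\mathbb N^n\setminus\{0\}.$$

The unit vectors give a frame. If $i\ne l$ and $z_l=z_i+z'$, then

$$z_iw_i+z_lw_l=z_i(w_i+w_l)+z'w_l.$$

Since $\mathbb S$ is a chain, for any $i\ne l$ we can therefore replace one of $w_i,w_l$ by $w_i+w_l$. We do not control which one. Call this a *move*.

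*Signs.* Let $\ell$ be an integer linear function. We claim that finitely many moves produce a frame on whose vectors $\ell$ does not take both a positive and a negative value.

While both signs occur, choose $i$ with $M=|\ell(w_i)|$ maximal. Apply a move to $i$ and an index $l$ of the opposite sign. Keep the same $i$ until $w_i$ is replaced. The new value $\ell(w_i+w_l)$ has absolute value below $M$, and it is zero or has the sign of $\ell(w_i)$.

Replacing $w_l$ thus reduces the number of indices whose sign is opposite to that of $i$. Within $n$ moves we either finish or replace $w_i$, which reduces the number of indices attaining $M$. Induction on $M$ and this number proves the claim. Later moves preserve the property.

*Narrow frames.* Fix $N\ge1$. Apply the claim in turn to all functions

$$\ell(y)=Ny_i-a(y_1+\dots+y_n),\qquad 1\le i\le n,\quad 0\le a\le N.$$

Scale the resulting vectors $w_i$ to have coordinate sum $1$. In any coordinate, no multiple of $1/N$ lies strictly between two of their entries. Hence any two scaled vectors are within $1/N$ in the maximum norm.

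*Coefficients.* Let $\tilde f$ be the polarization of $f$. It is linear in each of $sD$ vector arguments, with $D$ arguments for each block. It equals $f$ when the arguments in each block coincide.

The form $f$ has a positive minimum on the product of the standard simplices. By uniform continuity, there is $N$ such that $\tilde f>0$ whenever its arguments lie in the simplices and those in each block are within $1/N$ of each other.

Choose a narrow frame for each block with this $N$. Substitute $x^j=\sum_i z^j_iw^j_i$, regarding the $z^j_i$ as indeterminates. Every coefficient of $f$ after this substitution is a sum of values of $\tilde f$ on frame vectors, and so is non-negative. Thus the substituted $g$ is coefficientwise below the substituted $g'$. Evaluating the $z^j_i$ in $\mathbb S$ gives $g\le g'$. ∎

Write $p_{j,l}=\sum_{a=1}^n(x^j_a)^l$.

**Lemma 9.** *From $h\in\mathbb Z[y_1,\dots,y_s]$ one can compute $D\ge1$ and an integer polynomial $f$ in the $p_{j,l}$, $l\le3$, each of whose monomials has degree $D$ in each block, such that:*

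1. *if $h$ has no zero in positive integers, then $f$ is strictly positive for every $n\ge1$;*
2. *otherwise $f<0$ at some point with coordinates in $\{0,1\}$, for some $n$.*

The proof is in Appendix A.2.

*Proof of Theorem 7.* Take $f$ and $D$ from Lemma 9.

**Step 1: a union on the right.** Use unary relations $U_1,\dots,U_s$, whose annotations form the blocks. Let

$$B=\bigwedge_{a\in I}U_{j(a)}(z_a)$$

have $D$ atoms for each relation, on pairwise distinct variables. Put $P_0=\exists\vec z\,B$.

Each monomial $p_\lambda$ of $f$ is the value of $\exists\vec z\,(B\wedge e_1\wedge\dots\wedge e_r)$ for suitable equations $e_i$. Splitting by the first equation that fails shows that $P_0-p_\lambda$ is the value of

$$\bigcup_{i\le r}\exists\vec z\,(B\wedge e_1\wedge\dots\wedge e_{i-1}\wedge\neg e_i).$$

Rewrite each negative term $-p_\lambda$ of $f$ as $(P_0-p_\lambda)-P_0$. Also add $P_0-P_0$ once. This gives, for every $n$, the polynomial identity

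$$f=\overline Q-c\,P_0,\qquad \overline Q=\bigcup_{i=0}^{N-1}\exists\vec z\,(B\wedge\Gamma_i).$$

Here $c,N\ge1$, and each $\Gamma_i$ is a conjunction of equations and disequations.

If $h$ has no positive zero, Lemma 8 gives $cP_0\le\overline Q$ on all instances over the semirings in item 1. Otherwise $cP_0>\overline Q$ in $\mathbb N$ on a $\{0,1\}$-instance.

**Step 2: the factor $c$.** The head of the final queries consists of variables

$$t_0,\dots,t_{N-1},\quad o,\ o',\quad d_1,\dots,d_{c-1}.$$

Let $G$ contain an atom $H(u)$ for each head variable $u$, and require these variables to be pairwise distinct. Define

$$L=\exists y_1\dots y_c\Big(\bigwedge_iV(y_i)\wedge\bigwedge_{i<l}y_i\ne y_l\Big).$$

Obtain $M$ by adding $y_1\ne d_i$, for all $i<c$, to the body of $L$.

Each set of $c$ elements gives $c!$ matches of $L$, all of the same weight. At least $(c-1)!$ of them are matches of $M$, because one of the elements is not among the $d_i$. Hence $L\le cM$ on every instance.

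**Step 3: removing the union.** Introduce ternary relations $W_j$ and a binary relation $E$. Let $\Gamma'_i$ result from $\Gamma_i$ by replacing each disequation $z_a\ne z_b$ with $z_a\ne z'_b$. Put

$$K_i(u)=\exists\vec z\,\vec z\,'\Big(\bigwedge_{a\in I}W_{j(a)}(u,z_a,z'_a)\wedge\Gamma'_i\Big),$$

$$C=\bigwedge_{i=0}^{N-1}E(t_i,t_{i+1})\wedge\bigwedge_{i=1}^{N-1}\bigwedge_{a\in I}W_{j(a)}(t_i,o,o'),$$

with subscripts of $t$ and $u$ read modulo $N$. The required queries are

$$P=G\wedge L\wedge C\wedge\exists\vec z\bigwedge_{a\in I}W_{j(a)}(t_0,z_a,z_a),$$

$$Q=G\wedge M\wedge\exists u_0\dots u_{N-1}\bigwedge_{i=0}^{N-1}\big(E(u_i,u_{i+1})\wedge K_i(u_i)\big).$$

After renaming bound variables apart, both are safe CQ$^{\ne}$s.

**Item 1.** Fix an instance and values for the head. We may assume these values are pairwise distinct, as otherwise $P$ is $0$. Define a unary instance by $U_j^\circ(a)=W_j(t_0,a,a)$, and mark values on it by $\circ$. Then

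$$P=G\cdot L\cdot C\cdot P_0^\circ.$$

For each $r<N$, consider the following assignments in the last conjunct of $Q$:

- $u_i=t_{i-r}$ for all $i$;
- in $K_r$, $\vec z\,'=\vec z$, and $\vec z$ satisfies $\Gamma_r$;
- in each $K_i$ with $i\ne r$, all $z_a$ equal $o$ and all $z'_a$ equal $o'$.

These satisfy every $\Gamma'_i$, since $o\ne o'$. Different $r$ give different assignments. For every $r$, the atoms outside $K_r$ multiply to $C$. Therefore

$$P\le G\cdot M\cdot C\cdot cP_0^\circ\le G\cdot M\cdot C\cdot\overline Q^{\,\circ}\le Q.$$

**Item 2.** Take the $\{0,1\}$-instance from Step 1. Add distinct fresh elements for the head variables, and one more element $d_c$. Give annotation $1$ to exactly these facts:

- $H$ on the head elements;
- $V(d_1),\dots,V(d_c)$;
- the cycle $E(t_i,t_{i+1})$;
- $W_j(t_0,a,a)$ whenever $U_j(a)$ holds;
- $W_j(t_i,o,o')$ for all $j$ and all $i\ne0$.

In every nonzero match of $Q$, the $u_i$ are a rotation of the $t_i$. The value $K_i(t_0)$ is that of the $i$th disjunct of $\overline Q$, and $K_i(t_l)=1$ for $l\ne0$. In $\mathbb N$ we obtain

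$$P=c!\,P_0>(c-1)!\,\overline Q=Q.\qquad∎$$

By Tarski's theorem, polynomial inequalities over $\mathbb R_{\ge0}$ are decidable. The undecidability in Theorem 4(2) thus arises even when each fixed domain size can be checked.

## 4 Equivalence of UCQ$^{\ne}$Ns

In this section the semiring need not be naturally ordered. The following lemma replaces inclusion–exclusion and uses neither subtraction nor idempotence. For a function $p$ from sets into a commutative monoid, write $p(\mathcal D)=\sum_{U\in\mathcal D}p(U)$.

**Lemma 10.** *Let $\mathcal D$ be a finite family of finite sets that is closed under subsets. Let $p,q$ map $\mathcal D$ into a commutative monoid. If $p(2^T)=q(2^T)$ for every $T\in\mathcal D$, then $p(\mathcal D)=q(\mathcal D)$.*

*Proof.* We use induction on $|\mathcal D|$; the empty family is trivial. Choose a maximal $T\in\mathcal D$. Put $\mathcal D'=\mathcal D\setminus\{T\}$ and $\mathcal B=2^T\setminus\{T\}$. Both are smaller families closed under subsets, and $\mathcal B\subseteq\mathcal D'$. Then

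$$\begin{aligned}
p(\mathcal D)&=p(T)+p(\mathcal B)+p(\mathcal D'\setminus\mathcal B)\\
&=q(T)+q(\mathcal B)+p(\mathcal D'\setminus\mathcal B)&&\text{by the hypothesis for }T\\
&=q(T)+p(\mathcal B)+p(\mathcal D'\setminus\mathcal B)&&\text{by induction for }\mathcal B\\
&=q(T)+p(\mathcal D')\\
&=q(\mathcal D)&&\text{by induction for }\mathcal D'.\qquad∎
\end{aligned}$$

**Theorem 11.** *For every commutative semiring $\mathbb S$, every $\Theta$ as in Definition 2, and all UCQ$^{\ne}$Ns $P,Q$, the following are equivalent:*

1. *$P\equiv^\Theta_{\mathbb S}Q$.*
2. *$P$ and $Q$ agree on all $\Theta$-interpretations with at most $v$ elements.*

*Moreover, equivalence is decidable iff $\mathrm{Id}(\mathbb S,\Theta)$ is.*

*Proof.* Assume item 2, and fix $\pi$ on $A$ and a tuple $\vec t$. Let $\mathcal D$ consist of the subsets of $A$ with at most $v$ elements. Let $p(U)$ be the total weight of the matches of $P$ at $\vec t$ with range exactly $U$. Define $q(U)$ in the same way for $Q$.

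By equation (1) and item 2, $p(2^T)=q(2^T)$ for every $T\in\mathcal D$. Every match has its range in $\mathcal D$, so Lemma 10 gives $\pi[P](\vec t)=\pi[Q](\vec t)$. The converse is immediate, and the last assertion follows from Lemma 3. ∎

In particular, equivalence is decidable whenever $(S,+,\cdot,0,1,\Theta)$ has a decidable universal theory. The bound $v$ cannot be lowered. A query asking for $v$ distinct elements of a unary relation agrees with the empty union on all smaller domains.

The lemma also applies to the disjunctive aggregate queries of [8], which allow constants, comparisons and negated atoms. A *monoid aggregation function* maps each tuple into a commutative monoid and adds the results. Two queries are *locally equivalent* if they agree on all databases whose number of elements is at most $v$ plus the number of constants in the queries.

**Corollary 12.** *For every monoid aggregation function, two such aggregate queries are equivalent iff they are locally equivalent.*

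*Proof.* Fix a database and a value of the grouping variables. Adjoin a new neutral element to the monoid, so that the sum also records whether the group is empty.

Let $p(U)$ be the sum over the satisfying assignments of the first query, counted once per disjunct, whose values other than the constants form exactly $U$. Define $q(U)$ likewise. Then $p(2^T)$ and $q(2^T)$ are the results on the database induced by $T$ and the constants. Apply Lemma 10 to the sets of at most $v$ elements. ∎

## 5 Complexity over finite semirings

**Theorem 13.** *Let $\mathbb S$ be naturally ordered and $\Theta$ as in Definition 2.*

1. *Containment of CQ$^{\ne}$s is $\Pi^p_2$-hard.*
2. *If the offset is finite, equivalence of CQ$^{\ne}$s is $\Pi^p_2$-hard.*
3. *If $\mathbb S$ is finite, both problems are $\Pi^p_2$-complete for CQ$^{\ne}$s and for UCQ$^{\ne}$Ns, under any fixed arity bound of at least two.*

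*Proof.* We start from the queries used in [2] for equivalence over idempotent semirings. A graph is *3-choosable* if it has a proper coloring from any assignment of three-element lists to its vertices. This property is $\Pi^p_2$-complete, even for bipartite graphs [10].

For a graph $G$ on $\{1,\dots,n\}$, let $P_G$ be the existential closure of

$$R(s_1)\wedge\bigwedge_{i<n}E(s_i,s_{i+1})\wedge\bigwedge_{i\le n}\Big(\bigwedge_{l\le3}C(s_i,x_{il})\wedge\bigwedge_{l<l'}x_{il}\ne x_{il'}\Big).$$

Obtain $Q_G$ by adding $x_{i1}\ne x_{j1}$ for every edge $ij$.

Permuting the three variables at each vertex partitions the matches of $P_G$ into classes of at most $6^n$ matches of equal weight. If $G$ is 3-choosable, every class contains a match of $Q_G$. Hence

$$Q_G\le P_G\le6^nQ_G.$$

If $G$ is not 3-choosable, store uncolorable lists in $C$ along an $E$-path that starts at the only element of $R$. On this $\{0,1\}$-instance, $P_G$ is a positive multiple of $1$ and $Q_G=0$.

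(1) Add head variables $d,d'$ and conjoin $H(d)\wedge H(d')\wedge d\ne d'$ to both queries. To $P_G$, conjoin $3n$ copies of $V(d)\wedge V(d')$. To $Q_G$, conjoin $3n$ copies of

$$\exists y\,y'\,(V(y)\wedge V(y')\wedge y\ne y').$$

When $d\ne d'$, each new factor on the right is at least twice the corresponding factor on the left. As $2^{3n}\ge6^n$, containment holds for 3-choosable $G$. Otherwise, extend the instance above by two elements in both $H$ and $V$. The left value is nonzero and the right value is $0$.

(2) Let $k$ be the offset. Conjoin to both queries the sentence $Z$ asking for $k$ pairwise distinct elements of $V$. Its value is a multiple of $k!$, so $6^nZ=Z$. For 3-choosable $G$,

$$ZQ_G\le ZP_G\le6^nZQ_G=ZQ_G.$$

Otherwise, adding $k$ elements of $V$ to the instance above separates the queries.

(3) By Lemma 5 and Theorem 6, a counterexample to containment needs at most $|S|v$ elements. It has polynomial size under the arity bound, so we can guess it together with an output tuple.

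Let $k$ be the offset. For each $a\in S$, an NP oracle determines the number of matches of weight $a$, truncated at $k$. These numbers determine the value of a query. Thus non-containment is in $\mathrm{NP}^{\mathrm{NP}}$, and equivalence is containment in both directions. The lower bounds are items 1 and 2. ∎

## 6 Concluding remarks

The decidability of equivalence is now characterized for every commutative semiring. For containment, the characterization covers chain-representable and order-cancellative semirings, together with the $b$-bounded semirings of Theorem 6. We leave the following questions open.

1. Is there a naturally ordered semiring of finite offset whose inequalities are decidable but whose containment problem is not?
2. Which semirings of infinite offset have decidable containment? By the proof of Theorem 7, none of them satisfies all the strict inequalities of Lemma 8.
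3. Does Theorem 7 hold, for all chains at once, for queries without disequations?

## Appendix A. Omitted proofs from §3.2

### A.1 The order-cancellative case of Lemma 8

Pólya's theorem [18] states that if a homogeneous polynomial is positive on the standard simplex, then multiplying it by a sufficiently high power of the sum of its variables makes all coefficients of that degree positive.

Let $\sigma_j$ be the sum of block $j$. Apply the theorem to the first block, with the other blocks fixed in their simplices. Positivity of all coefficients is an open condition, and it persists when the exponent grows. By compactness, one exponent works for all values of the other blocks. Each resulting coefficient is a strictly positive form in the remaining blocks.

By induction on the number of blocks, there is $N\ge1$ such that $\sigma f$ has non-negative coefficients, where $\sigma=(\sigma_1\cdots\sigma_s)^N$. Thus $\sigma g\le\sigma g'$ in $\mathbb S$.

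If $\sigma\ne0$, cancel it. An order-cancellative semiring has no zero divisors, so if $\sigma=0$, then some $\sigma_j=0$. That block is then zero, and $g=0$ because $D\ge1$. ∎

### A.2 Proof of Lemma 9

Let $d\ge1$ bound the degree of $h$. Let $H\ge1$ be an integer bounding the sum of the absolute values of its coefficients. Put $K=(2^{d+1}dH)^2\ge16$. For nonzero non-negative real blocks, define

$$r_j=\frac{p_{j,1}^2}{p_{j,2}}\ge1,\qquad \varepsilon_j=\frac{p_{j,1}p_{j,3}}{p_{j,2}^2}-1,\qquad \rho=\sum_jr_j,$$

$$\Phi=8h(r_1,\dots,r_s)^2+K\rho^{2d}\sum_j\varepsilon_j-1,\qquad f=\Phi\prod_jp_{j,2}^{\,2d+2}.$$

The quantities $r_j$ and $\varepsilon_j$ are homogeneous of degree $0$. Hence $f$ is an integer polynomial in the power sums, of degree $D=4d+4$ in each block. It has the sign of $\Phi$.

If $h(m_1,\dots,m_s)=0$ with all $m_j\ge1$, let block $j$ contain $m_j$ ones and otherwise zeros. Then $r_j=m_j$ and $\varepsilon_j=0$, so $\Phi=-1$. This proves item 2.

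For item 1, fix a block $j$ and put $u_a=x^j_a\,p_{j,1}/p_{j,2}$. Direct calculation gives

$$\sum_au_a=\sum_au_a^2=r_j,\qquad \sum_au_a(u_a-1)^2=r_j\varepsilon_j.$$

In particular $\varepsilon_j\ge0$.

Every $u\ge0$ is within $2u|u-1|$ of $\{0,1\}$, as one checks separately for $u\le1/2$ and $u\ge1/2$. Round each $u_a$ to the nearer of $0$ and $1$, and let $m_j$ be the sum of the rounded values. By Cauchy–Schwarz,

$$|r_j-m_j|\le2\sum_au_a|u_a-1|\le2r_j\sqrt{\varepsilon_j}.$$

If $K\rho^{2d}\sum_j\varepsilon_j>1$, then $\Phi>0$. Otherwise, for every $j$,

$$|r_j-m_j|\le\eta:=2K^{-1/2}\rho^{1-d}\le\tfrac12.$$

The $m_j$ are then positive integers. All coordinates on the segment from $\vec r$ to $\vec m$ lie in $[0,2\rho]$. Consequently,

$$|h(\vec r)-h(\vec m)|\le Hd(2\rho)^{d-1}\eta=\tfrac12.$$

Since $h(\vec m)$ is a nonzero integer, $|h(\vec r)|\ge1/2$. Hence $\Phi\ge1$. ∎

## References

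[1] J. Acevedo, G. Blekherman, S. Debus, C. Riener. The wonderful geometry of the Vandermonde map. *Foundations of Computational Mathematics*.

[2] G. Badia, C. Noguera, G. Petreni, A. Portone, V. Tannen. Containment of conjunctive queries with negative information over semirings. arXiv:2610.27957, 2026.

[3] G. Blekherman, A. Raymond, F. Wei. Undecidability of polynomial inequalities in weighted graph homomorphism densities. *Forum of Mathematics, Sigma*, 2024.

[4] S. Bundfuss, M. Dür. Algorithmic copositivity detection by simplicial partition. *Linear Algebra and its Applications*, 2008.

[5] S. Chaudhuri, M. Vardi. Optimization of real conjunctive queries. *PODS*, 1993.

[6] A. Chandra, P. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*, 1977.

[7] S. Cohen. Few rows tell them apart: equivalence of queries mixing set and bag semantics. arXiv:2609.09978, 2026.

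[8] S. Cohen, W. Nutt, Y. Sagiv. Equivalences among aggregate queries with negation. *ACM TOCL*, 2005; arXiv:cs/0210028. For positive CQs under bag semantics, see [5].

[9] T. J. Green. Containment of conjunctive queries on annotated relations. *ICDT*, 2009.

[10] S. Gutner, M. Tarsi. Some results on $(a:b)$-choosability. *Discrete Mathematics*, 2009.

[11] H. Hatami, S. Norin. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS*, 2011.

[12] Y. Ioannidis, R. Ramakrishnan. Containment of conjunctive queries: beyond relations as sets. *ACM TODS*, 1995.

[13] T. S. Jayram, P. Kolaitis, E. Vee. The containment problem for real conjunctive queries with inequalities. *PODS*, 2006.

[14] E. Kostylev, J. Reutter, A. Salamon. Classification of annotation semirings over containment of conjunctive queries. *ACM TODS*, 2014.

[15] J. Marcinkowski, M. Orda. Bag semantics conjunctive query containment. Four small steps towards undecidability. *PODS*, 2024.

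[16] J. Marcinkowski, P. Ostropolski-Nalewaja. Bag semantics query containment: the CQ vs. UCQ case and other stories. *PODS*, 2025.

[17] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[18] G. Pólya. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 1928.

[19] Diophantus strikes back: undecidability of bag containment. arXiv:2612.33121, 2026.

[20] Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.
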